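# Undecidability of Strong Structural Controllability for Networks Switching between Time-Invariant Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies strong structural controllability of continuous-time linear networks whose directed graph passes through a prescribed finite sequence of snapshots. Edge weights are nonzero reals, and diagonal entries are arbitrary. Suppose first that the weights are constant during each snapshot and may be reset at each switch. We prove that the property is undecidable for three snapshots, even if the only topological change is the deletion and restoration of one edge. For two snapshots it is complete for the universal theory of the reals. If many edges may change, the three-snapshot problem is undecidable with a single control node, even when no weight is ever reset. In contrast, if the weights may vary within a snapshot and need only be nonzero almost everywhere, two color-change rules decide the property in polynomial time for any number of snapshots.

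## I. Introduction

The interconnections of a network are often known when their strengths are not. Weak structural controllability [1] asks for controllability under almost all edge weights, and strong structural controllability (ss-controllability) [2] asks for it under all nonzero weights. For a fixed graph, the latter has a complete combinatorial description. A network with arbitrary diagonal entries is strongly structurally controllable (SSC) exactly when its control nodes form a zero forcing set (ZFS) [3], [4]. This can be tested in linear time [5], and the answer does not change if the weights vary over time [6]. Color-change rules also cover patterns with unspecified entries [7].

In many networks, however, the graph itself changes. A standard model is a sequence of linear time-invariant *snapshots*, and such a network can be controllable although none of its snapshots is [8]. Its weak structural controllability is studied in [9], [10].

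For ss-controllability, Mousavi, Haeri, and Mesbahi [11] considered edge additions and deletions over time. They proved controllability when all snapshots share a set of forcing chains and a forcing order, so that each snapshot is SSC by itself. Their result leads to the question addressed here: *which sequences of graphs guarantee controllability for all weights?*

The answer depends sharply on how the weights may change. In §III, the weights vary within each snapshot and are nonzero almost everywhere, as in [6], [11]. We show that one additional color-change rule gives a necessary and sufficient condition for every finite sequence of graphs.

In §IV–§VI, the weights are constant during each snapshot, as in [8]. We show that no effective criterion exists for this model, graph-theoretic or otherwise. The table summarizes the results.

| Snapshots | Weights varying within a snapshot | Weights constant on each snapshot, reset at switches |
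|---|---|---|
| one | linear time [5], [6] | linear time [4], [5] |
| two | polynomial time (Theorem 1) | $\forall\mathbb R$-complete (Theorem 3) |
| three | polynomial time (Theorem 1) | undecidable (Theorems 2 and 4) |

In §IV, a Diophantine equation is encoded in an unweighted graph. In §V, we show that the two hardness results need only one edge to change. In §VI, where many edges change, undecidability is obtained with one control node and with weights that are never reset. §VII concludes the paper.

The closest work in subject is [12]. It reports necessary and sufficient graph conditions, and a polynomial-time algorithm, for ss-controllability of networks whose topology and weights change. We could consult only its abstract, which does not specify the model, so we claim no priority for any part of Theorem 1 that it may contain. Theorem 2 shows that no algorithm can be exact for continuous-time snapshots with constant weights. The temporal forcing process of [13] performs one round of forcing per snapshot and differs from ours.

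Several ingredients are classical. Arithmetic by linear dependence is von Staudt's construction, which underlies Mnëv's universality theorem [14]. Zeros of the sine were used to prove undecidability in [15], and Hilbert's tenth problem was reduced to questions about exponentials of given numerical matrices in [16]. The difficulty here is that an instance contains no numbers. All weights are chosen independently, so the graph alone must force the required relations among the eigenvalues.

## II. Notation and Preliminaries

*Notation:* Let $\mathbb R^*=\mathbb R\setminus\{0\}$ and $D=d/dt$. For a set $Y$ of functions, $\langle Y\rangle$ is its span with constant real coefficients. For a function, $x\ne0$ means that $x$ is not identically zero. Graphs are directed and have no self-loops. If $(i,j)\in E(G)$, then $j$ is an out-neighbor of $i$. The qualitative class of a graph on $n$ nodes is
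$$\mathcal Q(G)=\{A\in\mathbb R^{n\times n}:\ \text{for } i\neq j,\ A_{ji}\ne0\Leftrightarrow(i,j)\in E(G)\}.$$

### A. Problem setup

A *temporal network* $(G_1,\dots,G_K;V_C)$ consists of graphs on a common set of $n$ nodes and a set $V_C$ of control nodes. Snapshot $G_k$ is active on $J_k=[t_{k-1},t_k]$. A *realization* is a system
$$\dot{\mathbf x}(t)=A(t)\mathbf x(t)+B\mathbf u(t),\tag{1}$$
where $A(\cdot)$ is bounded and piecewise continuous, and $A(t)\in\mathcal Q(G_k)$ for almost every (a.e.) $t\in J_k$. The columns of $B$ are the unit vectors indexed by $V_C$.

**Definition 1.** We distinguish three classes of realizations.

1. *Varying weights:* all realizations.
2. *Switched weights:* $A(t)$ is a constant matrix $A_k$ in the interior of each $J_k$.
3. *Frozen weights:* switched weights for which all $A_k$ have the same diagonal, and each edge has the same weight in all snapshots containing it.

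The network is *SSC for* a class if every realization in that class is controllable on $[t_0,t_K]$.

We take $t_k=k-1$, so that $J_1=[-1,0]$, $J_2=[0,1]$, and $J_3=[1,2]$. For the first two classes this loses no generality, since a change of duration only rescales the weights.

Controllability is tested through the adjoint equation $\dot p=M(t)p$, where $M=-A^T$. For a.e. $t\in J_k$, it reads
$$\dot p_i=m_{ii}p_i+\sum_{j:(i,j)\in E(G_k)}m_{ij}p_j,\tag{2}$$
with $m_{ij}\neq0$ on the edges. A *witness* is a nonzero absolutely continuous solution of (2) on $[t_0,t_K]$ with $p_i=0$ for all $i\in V_C$. By uniqueness of solutions, a witness is a nonzero vector at every instant.

**Proposition 1** ([6, Prop. III.2]). *A realization is controllable on $[t_0,t_K]$ if and only if it has no witness.*

### B. Decision problems

**Proposition 2** (Davis–Putnam–Robinson–Matiyasevich [17]). *No algorithm decides whether a given $P\in\mathbb Z[\xi_1,\dots,\xi_r]$ has a zero in positive integers.*

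The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of a system of integer polynomial equations of degree at most two [18]. It contains NP. The class of the complementary problems is $\forall\mathbb R$.

## III. Zero Forcing in Temporal Networks

In this section, we characterize ss-controllability for varying weights. Take one copy of each $G_k$, called *layer* $k$. In every layer, color $V_C$ black and all other nodes white. Let $W_k$ be the current set of white nodes of layer $k$. Apply the following rules, in any order, until neither applies.

- **(R1)** If a black node has exactly one white out-neighbor in its layer, that out-neighbor becomes black.
- **(R2)** Let $l=k\pm1$ be a layer. A node $v\in W_k$ becomes black in layer $k$ if $G_k$ has no directed path from $v$ to $W_k\cap W_l$ with all its nodes in $W_k$. Paths of length zero are allowed.

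Rule (R1) is the usual zero forcing rule. Rule (R2) passes information both forward and backward in time.

**Theorem 1.** *A temporal network is SSC for varying weights if and only if this process colors every node of every layer black. The condition can be checked in $\mathcal O(K^2n^3)$ time.*

*Proof:* Let $p$ be a witness. We show by induction that $p_i=0$ on $J_k$ whenever $i$ is black in layer $k$. This holds initially. If $i$ forces $j$ by (R1), then (2) gives $m_{ij}p_j=0$ a.e., so $p_j=0$.

Suppose $v$ becomes black by (R2), and let $R$ be the set of nodes reachable from $v$ by white paths of $G_k$. All nodes of $R$ are black in layer $l$, so $(p_i)_{i\in R}$ vanishes at the common endpoint of $J_k$ and $J_l$. All out-neighbors of $R$ outside $R$ are black in layer $k$. Hence $(p_i)_{i\in R}$ satisfies a homogeneous linear equation on $J_k$ and vanishes there. Thus no witness exists if all nodes become black.

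Conversely, suppose the process stops with some white node. Put $S_k=W_k\cap W_{k+1}$ for $1\le k<K$, and put $S_0=W_1$ and $S_K=W_K$. Since (R2) does not apply, all these sets are nonempty.

Fix $k$ and $S\in\{S_{k-1},S_k\}$. For $i\in W_k$, let $d_i<n$ be the length of a shortest white path of $G_k$ from $i$ to $S$. For $0\le\tau\le1$, define
$$p_i(\tau)=\tau^{d_i}\quad(i\in W_k),\qquad p_i(\tau)=0\quad(i\notin W_k).$$
Let $N_i$ be the set of white out-neighbors of $i$. Choose $m_{ij}=1$ on the edges and $m_{ii}=0$, with the following exceptions.

- If $i$ is black, then $|N_i|\ne1$. Choose nonzero numbers $c_j$, $j\in N_i$, with sum zero, and put $m_{ij}=c_j\tau^{n-d_j}$.
- If $i$ is white, let $N_i^-=\{j\in N_i:d_j=d_i-1\}$. This set is empty exactly when $d_i=0$, and $d_j\ge d_i$ for all other $j\in N_i$. Put
$$m_{ij}=\frac{d_i}{|N_i^-|}\quad(j\in N_i^-),\qquad m_{ii}=-\sum_{j\in N_i\setminus N_i^-}\tau^{d_j-d_i}.$$

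All coefficients are polynomials, those on the edges are nonzero a.e., and (2) holds. The trajectory runs from the indicator vector of $S$ to that of $W_k$.

After rescaling time, use this trajectory with $S=S_{k-1}$ on the first half of $J_k$. On the second half, use it in reverse with $S=S_k$. The pieces join continuously into a witness.

Finally, there are at most $Kn$ color changes, and each can be found by graph search in $\mathcal O(Kn^2)$ time. ∎

For example, take nodes $z,a,b$ with $V_C=\{z\}$ and $E(G_1)=E(G_3)=\{(z,a)\}$. The outer snapshots impose $p_a(0)=p_a(1)=0$ on a witness.

1. Let $E(G_2)=\{(z,a),(z,b)\}$. No snapshot is SSC, but (R2) colors $a$ in layer 2, and then all nodes become black.
2. Let $E(G_2)=\{(a,b)\}$. The process stops with white sets $\{b\},\{a,b\},\{b\}$. For switched weights, however, $p_a(0)=0$ makes $p_a(1)$ a nonzero multiple of $p_b(0)$. This network is SSC for switched weights but not for varying weights.
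3. Let $E(G_2)=\{(a,b),(b,a)\}$. For $\omega\ne0$, the pair $(p_a,p_b)=(\sin\omega t,\cos\omega t)$ on $J_2$ extends to a witness exactly when $\omega\in\pi\mathbb Z$.

The last case shows that switching can restrict a parameter to the integers. We next make the graph impose polynomial equations on such parameters.

## IV. Encoding Equations in a Network

In this section, we introduce systems of linear constraints on functions, realize them by graphs, and use them to encode a Diophantine equation.

### A. Schemes and their graphs

**Definition 2.** A *scheme* $\Sigma$ consists of a finite set $X$ of *symbols*, finitely many *relations*
$$0\in\sum_{y\in S}\mathbb R^*y+\langle Y\rangle,$$
and, for each $x\in X$, exactly one *differential constraint*
$$\dot x\in\sum_{y\in S}\mathbb R^*y+\langle Y\rangle\qquad\text{with }x\in Y.$$
Each constraint has its own disjoint sets $S,Y\subseteq X$. A *solution* on an interval assigns a real $C^1$ function to each symbol so that every constraint holds, with constant coefficients chosen separately for each constraint.

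We use three abbreviations.

- $x\in\langle Y\rangle$ is the relation with $S=\{x\}$.
- $x\rhd y$ is the constraint $\dot x\in\mathbb R^*y+\langle x\rangle$.
- A symbol $x$ is *free* if its differential constraint is $\dot x\in\langle X\rangle$.

A set of symbols *vanishes at* $t$ if all its members do. A symbol $v$ is a *root* if the only solution with $v=0$ is the zero solution.

Every solution satisfies a linear differential system with constant coefficients. It is therefore analytic, and if it is nonzero, then $X$ vanishes at no instant. Multiplying symbols by nonzero constants preserves solutions, as does reversing time.

The graph $G(\Sigma)$ has nodes $x,\bar x,z_x$ for each symbol $x$, and a node $z_\rho$ for each relation $\rho$. Write $\bar Y=\{\bar y:y\in Y\}$. The out-neighbors are as follows.

- Those of $z_x$ are $x$ and $\bar x$.
- If $\rho$ has sets $(S,Y)$, those of $z_\rho$ are $S\cup Y\cup\bar Y$.
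- If the differential constraint of $x$ has sets $(S,Y)$, those of both $x$ and $\bar x$ are $S\cup Y'\cup\bar{Y'}$, where $Y'=Y\setminus\{x\}$.

Let $Z$ be the set of all nodes $z_x$ and $z_\rho$. A *hidden trajectory* is a solution of (2) for $G(\Sigma)$, with constant coefficients, that vanishes identically on $Z$.

**Lemma 1.** *If $p$ is a hidden trajectory, then each $p_{\bar x}$ is a nonzero multiple of $p_x$, and $(p_x)_{x\in X}$ solves $\Sigma$. Conversely, every solution of $\Sigma$ gives a hidden trajectory with $p_x=p_{\bar x}=x$.*

*Proof:* Equation (2) at $z_x$ gives the proportionality. The equations at $z_\rho$ and at $x$ then give the relation $\rho$ and the differential constraint of $x$.

For the converse, give the two edges leaving $z_x$ the coefficients $1$ and $-1$. In each constraint, put the coefficient of $y\in S$ on the edge to $y$. Put the coefficient of $x$ in its own differential constraint on the diagonal, at both $x$ and $\bar x$. Write the coefficient of any other $y\in Y$ as a sum of two nonzero reals, and put these on the edges to $y$ and $\bar y$. ∎

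### B. Arithmetic by linear dependence

Relations can impose linear dependence. Independence will come from zeros.

**Lemma 2.** *Let analytic functions satisfy $f_0\rhd f_1\rhd\dots\rhd f_{d-1}$. If $f_0\ne0$ and $f_0,\dots,f_{d-2}$ vanish at $t_*$, then $f_0,\dots,f_{d-1}$ are linearly independent.*

*Proof:* We have $f_{k+1}=(\dot f_k-a_kf_k)/b_k$ with $b_k\ne0$. If $f_k$ vanishes to finite order $\mu\ge1$ at $t_*$, then $f_{k+1}$ vanishes to order exactly $\mu-1$. Hence the $d$ orders of vanishing are finite and distinct. ∎

Given symbols $f_0,\dots,f_{d-1}$, write $\langle f\rangle$ for their span. For $q(s)=\sum_{k<d}q_ks^k$, put $q\cdot f=\sum_kq_kf_k$. A symbol *represents* a function if it is a nonzero multiple of that function. The next lemma is von Staudt's construction in the form we need.

**Lemma 3.** *Let $d\ge3$, let $\zeta$ be a tuple of variables, and let $\mathcal P\subset\mathbb Z[\zeta]$ be finite. Let $\mathcal R\subset\mathbb Z[\zeta][s]$ be a finite set of polynomials of degree less than $d$ in $s$, each having a coefficient equal to the constant $1$. One can construct new symbols, including an* output *for each $q\in\mathcal R$, and relations with the following properties.*

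*(a) The relations imply that every new symbol lies in $\langle f\rangle$.*

*(b) Suppose the relations hold and the $f_k$ are independent. After rescaling the $f_k$, there is a real common zero $\zeta$ of $\mathcal P$ at which the output of each $q$ represents $q\cdot f$.*

*(c) For any independent $f_k$ and any real common zero $\zeta$ of $\mathcal P$, the relations can be satisfied with the output of each $q$ equal to $q\cdot f$.*

*The construction takes time polynomial in $d$ and the size of arithmetic circuits for the data.*

*Proof:* For $i\ne j$, put $[a]_{ij}=f_i-af_j$. Each new symbol will be required to lie in the span of earlier ones, which gives (a). For (b) and (c), assume that the $f_k$ are independent.

For each $j\ge1$, introduce a symbol $x$ with $0\in\mathbb R^*x+\mathbb R^*f_0+\mathbb R^*f_j$. After rescaling $f_j$, it represents $[1]_{0j}$, and hence also $[1]_{j0}$. For (c), take $x=[1]_{0j}$ without rescaling.

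For each variable $\zeta_\ell$, introduce a symbol $x$ with $0\in\mathbb R^*x+\mathbb R^*f_0+\langle f_1\rangle$. It represents $[\zeta_\ell]_{01}$ for a unique real value of $\zeta_\ell$, and every value is possible.

All further symbols are obtained by *intersection*. Suppose that sets $Y_1,\dots,Y_h$ of earlier symbols satisfy $\bigcap_\ell\langle Y_\ell\rangle=\langle g\rangle$, where the $f_i$-coordinate of $g$ is $1$. Introduce $x$ with
$$x\in\langle Y_\ell\rangle\quad(1\le\ell\le h),\qquad f_i\in\langle x,\ f_k:k\ne i\rangle.$$
These relations hold exactly when $x$ represents $g$.

For distinct $i,j,k$ and all real $a,b$, put $g=f_i-(a-b)f_j-bf_k$. Comparing coordinates gives
$$\begin{aligned}
\langle[a]_{ij},[b]_{jk}\rangle\cap\langle f_i,f_k\rangle&=\langle[ab]_{ik}\rangle,\\
\langle[a]_{ij},[1]_{jk}\rangle\cap\langle[b]_{ik},f_j\rangle&=\langle g\rangle,\\
\langle g,f_k\rangle\cap\langle f_i,f_j\rangle&=\langle[a-b]_{ij}\rangle.
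\end{aligned}$$
The first identity produces $[1]_{ik}$ for every pair of indices. It then turns $[a]_{ij}$ into $[a]_{ik}$ and $[a]_{kj}$. Since $d\ge3$, a value can be moved to any ordered pair. The identities also produce products and differences, so we can represent $[c(\zeta)]_{ij}$ for any $c\in\mathbb Z[\zeta]$.

For each $P\in\mathcal P$, require the symbol representing $[P(\zeta)]_{01}$ to lie in $\langle f_0\rangle$. This holds exactly when $P(\zeta)=0$. Finally, if $q\in\mathcal R$ has $q_i=1$, obtain its output from
$$\langle q\cdot f\rangle=\bigcap_{j\ne i}\big\langle[-q_j]_{ij},\ f_k:k\ne i,j\big\rangle.$$
Each arithmetic operation uses a bounded number of intersections, which gives the time bound. ∎

### C. The scheme of a Diophantine equation

Let $P\in\mathbb Z[\xi_1,\dots,\xi_r]$, with $r\ge1$. In the real variables $\zeta=(\xi,\eta,\theta,\beta,\gamma)$, consider the equations
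$$P(\xi)=0,\qquad \xi_j=1+\eta_j^2\quad(1\le j\le r),\qquad\theta=3+\beta^2=4-\gamma^2.\tag{3}$$
Put $\omega_0=\theta$ and $\omega_j=\theta\xi_j$. All these numbers are positive when (3) holds. Let
$$d=2r+4,\qquad\chi(s)=s^2\prod_{j=0}^r(s^2+\omega_j^2).$$
From now on, polynomials in $s$ are reduced modulo $\chi$ before $q\cdot f$ is formed.

For a solution of (3), let $\phi$ solve $\chi(D)\phi=0$ with $\phi^{(k)}(0)=0$ for $k\le d-2$ and $\phi^{(d-1)}(0)=1$. If $\deg q<d$, then $q(D)\phi$ has Laplace transform $q/\chi$. This gives the last three rows of the following table.

| Output | Polynomial $q$ | $q(D)\phi$ |
|---|---|---|
| $g_k^\pm$, $0\le k\le d-1$ | $s^k(1\pm s)$ | $\phi^{(k)}\pm\phi^{(k+1)}$ |
| $h_j$, $0\le j\le r$ | $\chi/(s^2+\omega_j^2)$ | $\sin(\omega_jt)/\omega_j$ |
| $y_0$ | $\chi/s^2$ | $t$ |
| $y_1$ | $(s-1)\chi/s^2$ | $1-t$ |

Each of these polynomials has a coefficient equal to $1$ after reduction. For $g_{d-1}^\pm$, this holds because $\chi$ has no term of degree $d-1$.

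To define the scheme $\Sigma_P$, start with $f_0,\dots,f_{d-1}$ and apply Lemma 3 to (3) and these outputs. Add symbols $v,v_1,u_0,\dots,u_{d-1}$, with the relations $u_k\in\langle f\rangle$ and $f_k\in\langle u\rangle$ for all $k$. Impose
$$\begin{gathered}
v\rhd v_1\rhd f_0\rhd\dots\rhd f_{d-1}\rhd g_{d-1}^+,\qquad u_0\rhd\dots\rhd u_{d-1},\\
g_0^+\rhd\dots\rhd g_{d-1}^+,\qquad g_0^-\rhd\dots\rhd g_{d-1}^-.
\end{gathered}\tag{4}$$
Every symbol that receives no differential constraint in (4) is free. Finally, put
$$I_0=\{v,y_0,f_0,\dots,f_{d-2}\},\qquad I_1=\{v,y_1,u_0,\dots,u_{d-2},h_0,\dots,h_r\}.$$

The two chains $g^\pm$ will force the dynamics of $\phi$, up to an exponential factor and a change of time scale. The output $y_1$ then fixes the time scale, and the outputs $h_j$ force integrality.

**Proposition 3.** *The scheme $\Sigma_P$ has the following properties.*

*(a) The symbol $v$ is a root.*

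*(b) If $P$ has a zero in positive integers, there is a nonzero solution on $[0,1]$ in which $I_0$ vanishes at $0$ and $I_1$ vanishes at $1$.*

*(c) Suppose there is a nonzero solution on $[0,1]$ such that, at each endpoint, at least one of $I_0,I_1$ vanishes. Then $P$ has a zero in positive integers.*

*Proof:* (a) If $v=0$, then (4) gives $v_1=0$ and $f_k=0$ for all $k$. Every other symbol lies in $\langle f\rangle$.

(b) Extend the zero of $P$ to a solution of (3) with $\theta=\pi$. Put $f_k(t)=\phi^{(k)}(t)$ and $u_k(t)=\phi^{(k)}(t-1)$. By Lemma 2, both families are bases of $\ker\chi(D)$. By Lemma 3(c), we can satisfy the relations with the outputs equal to the functions in the table.

Let $v$ solve $\ddot v=\phi$ with $v(0)=v(1)=0$, and put $v_1=\dot v$. Then (4) holds; in particular, $\dot f_{d-1}=g_{d-1}^+-f_{d-1}$. All free symbols lie in $\ker\chi(D)=\langle f\rangle$, which is closed under differentiation. Since each $\omega_j\in\pi\mathbb Z$, the sets $I_0$ and $I_1$ vanish as required.

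(c) We proceed in three steps.

*Step 1: the $f_k$ are independent.* We have $v(0)=v(1)=0$, and $v\ne0$ by (a). Write $\dot v=av+bv_1$, with $b\neq0$. Rolle's theorem, applied to $e^{-at}v$, shows that $v_1$ has a zero. If $f_0=0$, then $\dot v_1\in\langle v_1\rangle$, so $v_1=0$ and hence $v=0$. Therefore $f_0\ne0$.

Also $u_0\ne0$, since otherwise $\langle f\rangle=\langle u\rangle=\{0\}$. Whichever of $I_0,I_1$ vanishes at $0$, Lemma 2 applies to one of the two families and gives $\dim\langle f\rangle=d$.

By Lemma 3(b), after rescaling symbols, there is a real solution of (3) at which each output equals its $q\cdot f$.

*Step 2: the dynamics are determined up to two parameters.* Define $f_d=s^d\cdot f$. Then $g_k^\pm=f_k\pm f_{k+1}$, and (4) gives
$$\dot f_k=a_kf_k+b_kf_{k+1},\qquad b_k\ne0,\qquad0\le k\le d-1.$$
For $k\le d-2$, the functions $f_k,f_{k+1},f_{k+2}$ are independent. When $k=d-2$, this holds because $2<d-2$ and the $f_2$-coordinate of $f_d$ is $-\prod_j\omega_j^2\ne0$. Now
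$$\dot g_k^\pm=a_kf_k+(b_k\pm a_{k+1})f_{k+1}\pm b_{k+1}f_{k+2}$$
lies in $\langle g_k^\pm,g_{k+1}^\pm\rangle$. The first and last coefficients show that it equals $a_kg_k^\pm+b_{k+1}g_{k+1}^\pm$. The middle coefficient then gives
$$b_k\pm a_{k+1}=b_{k+1}\pm a_k.$$
Both signs occur, so $a_k=a_{k+1}$ and $b_k=b_{k+1}$. Hence, for some $\sigma\in\mathbb R$ and $\alpha\in\mathbb R^*$,
$$\dot f_k=\sigma f_k+\alpha f_{k+1},\qquad0\le k\le d-1.\tag{5}$$

*Step 3: the $\xi_j$ are integers.* By (5), $(D-\sigma)(q\cdot f)=\alpha\,(sq)\cdot f$ for every $q$. Thus $(D-\sigma)^2y_i=0$ for $i=0,1$. By independence, $y_i\ne0$, so $y_i$ is $e^{\sigma t}$ times a nonzero affine function and has at most one zero.

Consequently, neither $I_0$ nor $I_1$ vanishes at both endpoints. Replacing $t$ by $1-t$ only changes the signs of $\sigma$ and $\alpha$. We may therefore assume that $I_0$ vanishes at $0$ and $I_1$ at $1$.

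The system (5) is a closed linear system for $f_0,\dots,f_{d-1}$. Its initial values give
$$f_k(t)=c\,e^{\sigma t}\phi^{(k)}(\alpha t),\qquad c=f_{d-1}(0)\ne0.$$
From the table,
$$0=y_1(1)=c\,e^\sigma(1-\alpha),\qquad0=h_j(1)=c\,e^\sigma\frac{\sin(\alpha\omega_j)}{\omega_j}.$$
So $\alpha=1$, and every $\omega_j$ lies in $\pi\mathbb Z$. Since $3\le\theta\le4$, we get $\theta=\pi$. Each $\xi_j=\omega_j/\pi$ is then a positive integer, and $P(\xi)=0$. ∎

## V. Perturbation of a Single Edge

In this section, we show that switching one edge can impose all the endpoint conditions of Proposition 3.

Let $\Sigma$ be a scheme on $X$ with a root $v$, and let $I_0,I_1\subseteq X$ both contain $v$. Add symbols $w,w_0,w_1$, and a symbol $\tilde x$ for each $x\in I_0\cup I_1$. Define two schemes $\Sigma^-$ and $\Sigma^+$ on the enlarged set as follows.

1. Keep the relations of $\Sigma$. Keep each differential constraint of $\Sigma$, with $w$ added to its set $Y$. For a free symbol of $\Sigma$, this reads $\dot x\in\langle X,w\rangle$. The new symbols are free.
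2. For $x\in I_0\cup I_1$, impose $0\in\mathbb R^*\tilde x+\mathbb R^*x+\langle w\rangle$.
3. Impose $w\in\langle w_0,w_1\rangle$. For $i=0,1$, impose $w_i\in\langle w\rangle$, and $w_i\in\langle\tilde x\rangle$ for every $x\in I_i$.
4. Add a last relation $\rho$. In $\Sigma^-$ it is $0\in\mathbb R^*w$, and in $\Sigma^+$ it is $0\in\mathbb R^*w+\mathbb R^*\tilde v$.

Put $G=G(\Sigma^+)$, and let $\varepsilon$ be the edge $(z_\rho,\tilde v)$. Then $G(\Sigma^-)=G-\varepsilon$, and the two graphs have the same set $Z$.

**Lemma 4.**

*(a) A nonzero solution of $\Sigma^-$ has $w=0$ and restricts to a nonzero solution of $\Sigma$. Every solution of $\Sigma$ extends to one of $\Sigma^-$ by $\tilde x=x$ and $w=w_0=w_1=0$.*

*(b) If a nonzero solution of $\Sigma^+$ has $w(t_*)=0$, then $I_0$ or $I_1$ vanishes at $t_*$.*

*(c) Suppose $I_0$ or $I_1$ vanishes at $t_*$ in a nonzero solution of $\Sigma$. Then $\Sigma^+$ has a solution on $\mathbb R$ that agrees at $t_*$ with the extension in (a).*

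*Proof:* When $w=0$, items 1–3 say that $X$ solves $\Sigma$, that each $\tilde x$ represents $x$, and that $w_0=w_1=0$. This proves (a).

(b) Suppose $w$ is identically zero. Then item 4 gives $\tilde v=0$, and hence $v=0$. Since $v$ is a root, the whole solution is zero, a contradiction. Thus $w\ne0$, and item 3 gives $w_i\ne0$ for some $i$.

For $x\in I_i$, both $\langle\tilde x\rangle$ and $\langle w\rangle$ contain $w_i$, so they are equal. By item 2, $x\in\langle w\rangle$, and hence $x(t_*)=0$.

(c) Let $I_i$ vanish at $t_*$, and put $\tau=t-t_*$. Replace each $x\in X$ by its tangent line $x(t_*)+\tau\dot x(t_*)$, and put
$$\tilde x=x(t_*)+\tau,\qquad w=w_i=\tau,\qquad w_{1-i}=0.$$
The values at $t_*$ are as required.

Passing to tangent lines preserves the relations of $\Sigma$. In each differential constraint of $\Sigma$, with its old coefficients, the two sides become affine functions that agree at $t_*$. Their difference lies in $\langle w\rangle$, as item 1 allows.

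Item 2 holds because $\tilde x-x$ is a multiple of $\tau$. Items 3 and 4 hold because $\tilde x=\tau$ for all $x\in I_i$, including $v$.

Finally, some $x\in X$ has $x(t_*)\ne0$, so $\langle x,w\rangle$ contains all constants. The new symbols have constant derivatives, so their differential constraints hold. ∎

The next theorem is the main result of the paper.

**Theorem 2.** *No algorithm decides, given a graph $G$, an edge $\varepsilon$ of $G$, and a set $V_C$ of control nodes, whether $(G,\,G-\varepsilon,\,G;\,V_C)$ is SSC for switched weights.*

*Proof:* Given $P$, apply the construction above to $\Sigma_P$, and take $V_C=Z$. This network is computable from $P$. By Propositions 1 and 2, it suffices to show that some realization with switched weights has a witness if and only if $P$ has a zero in positive integers.

By Lemma 1, a witness gives nonzero solutions of $\Sigma^+,\Sigma^-,\Sigma^+$ on $J_1,J_2,J_3$, which agree at $0$ and at $1$. By Lemma 4(a), the middle solution has $w=0$ and restricts to a nonzero solution of $\Sigma_P$. Hence the outer solutions have $w(0)=0$ and $w(1)=0$, respectively. By Lemma 4(b), one of $I_0,I_1$ vanishes at each of these instants. Proposition 3(c) then gives a zero of $P$ in positive integers.

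Conversely, suppose such a zero exists. Take the solution of Proposition 3(b) on $J_2$, and extend it to $\Sigma^-$ by Lemma 4(a). Lemma 4(c) provides matching solutions of $\Sigma^+$ on $J_1$ and $J_3$. By Lemma 1, the three solutions give hidden trajectories with $p_x=p_{\bar x}$. These join continuously into a witness. ∎

**Corollary 1.** *Consider any sufficient condition for ss-controllability for switched weights that consists in the existence of a finite, algorithmically checkable certificate. Some network of the form $(G,\,G-\varepsilon,\,G;\,V_C)$ is SSC for switched weights but does not satisfy the condition.*

*Proof:* Otherwise, given $P$, search in parallel for a zero of $P$ in positive integers and for a certificate for the associated network. Exactly one search succeeds, contradicting Proposition 2. ∎

In particular, no effective system of color-change rules is both sound and complete for switched weights. If the edge is not restored, the problem is decidable, and its complexity can be determined.

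**Theorem 3.** *Deciding whether a network with two snapshots is SSC for switched weights is $\forall\mathbb R$-complete. This remains true for networks of the form $(G,\,G-\varepsilon;\,V_C)$.*

*Proof:* Put $M_k=-A_k^T$. By the Cayley–Hamilton theorem, a witness exists if and only if some unit vector $\nu=p(0)$ satisfies $B^TM_k^j\nu=0$ for $k=1,2$ and $0\le j<n$. Take as unknowns the entries of $M_1$ and $M_2$, the vectors $M_k^j\nu$, and a reciprocal for each edge coefficient. Failure of ss-controllability becomes the solvability of a quadratic system of polynomial size. Hence the problem is in $\forall\mathbb R$.

For hardness, let $\mathcal P$ be a quadratic system. Apply Lemma 3 with $d=3$ and no outputs. Impose $f_0\rhd f_1\rhd f_2$, and let all symbols other than $f_0,f_1$ be free. Then $v=f_0$ is a root. Put $I_0=I_1=\{f_0,f_1\}$.

If this scheme has a nonzero solution in which $I_0$ vanishes at $0$, then Lemmas 2 and 3(b) give a real zero of $\mathcal P$. Conversely, given such a zero, take $(f_0,f_1,f_2)=(t^2,2t,2)$ and apply Lemma 3(c). The free constraints hold because $\langle f\rangle$ is closed under differentiation.

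As in the proof of Theorem 2, Lemmas 1 and 4 now show that $(G,\,G-\varepsilon;\,Z)$ fails to be SSC exactly when $\mathcal P$ has a real zero. The construction takes polynomial time. ∎

## VI. Networks with a Single Control Node

The networks of §V have many control nodes, and their witnesses use different weights in different snapshots. In this section, we remove both features by allowing more edges to change. The next lemma shows that a long path whose nodes vanish at both switching times can replace a control node.

**Lemma 5.** *Let $\dot p=Mp$ on $[0,1]$, with $M\in\mathbb R^{N\times N}$ constant, and let $\psi_0=c^Tp$, with $c\in\mathbb R^N$. Suppose that, for $1\le k\le2N$,*
$$\dot\psi_k=\lambda_k\psi_k+b_k\psi_{k-1},\qquad\psi_k(0)=\psi_k(1)=0,$$
*where $\lambda_k\in\mathbb R$ and $b_k\in\mathbb R^*$. Then $\psi_0=\psi_1=\dots=\psi_{2N}=0$.*

*Proof:* Write $\hat\psi(s)=\int_0^1e^{-st}\psi(t)\,dt$, which is an entire function. Integration by parts gives $(s-\lambda_k)\hat\psi_k=b_k\hat\psi_{k-1}$. Hence $\hat\psi_0$ has at least $2N$ real zeros, counted with multiplicity.

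Similarly, $(s\,\mathrm{Id}-M)\hat p=p(0)-e^{-s}p(1)$. Therefore
$$F(s):=\det(s\,\mathrm{Id}-M)\,\hat\psi_0(s)=a(s)+e^{-s}b(s),$$
where $a$ and $b$ are real polynomials of degree less than $N$.

By Rolle's theorem, $F^{(N)}$ has at least $N$ real zeros, counted with multiplicity. But $F^{(N)}$ is $e^{-s}$ times a polynomial of the same degree as $b$. So $b=0$. Then $a$ has $2N$ zeros, and $a=0$.

Thus $\hat\psi_0=0$, and hence $\psi_0=0$. The zero initial values now give $\psi_1=\dots=\psi_{2N}=0$ in turn. ∎

**Theorem 4.** *For networks with three snapshots and one control node, ss-controllability for switched weights is undecidable, and so is ss-controllability for frozen weights. This holds even if each of $G_1$ and $G_3$ consists of one directed path and isolated nodes.*

*Proof:* Given $P$, let $X$ be the symbol set of $\Sigma_P$, and put $N=2|X|$. To each node $z\in Z$ of $G(\Sigma_P)$, attach new nodes forming a path
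$$z^{2N}\to\dots\to z^2\to z^1=z.$$
Let $Z'$ be the set of all nodes $z^k$. Add an isolated node $o$, call the resulting graph $G_2$, and put $V_C=\{o\}$.

The edges of $G_1$ form one path that starts at $o$ and then visits exactly the nodes of $Z'\cup I_0$. Define $G_3$ in the same way with $Z'\cup I_1$. We prove that the following statements are equivalent:

1. $P$ has a zero in positive integers.
2. The network is not SSC for frozen weights.
3. The network is not SSC for switched weights.

(1 ⇒ 2) Take the solution of Proposition 3(b), and its hidden trajectory from Lemma 1. Extend it by zero to the new nodes of $G_2$. Give the new edges of $G_2$ the coefficient $1$, and the new nodes the diagonal entry $0$. Then (2) holds on $J_2$.

Use the same diagonal in the outer snapshots. Give each of their edges its coefficient in $G_2$ if it belongs to $G_2$, and the coefficient $1$ otherwise. These weights are frozen.

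On $J_1$, put $p_i(t)=e^{m_{ii}t}p_i(0)$. This vanishes at every node of the path of $G_1$, so it satisfies (2). Likewise, put $p_i(t)=e^{m_{ii}(t-1)}p_i(1)$ on $J_3$. The result is a witness.

(2 ⇒ 3) Frozen weights are switched weights.

(3 ⇒ 1) Let $p$ be a witness for switched weights. Forcing along the two paths, as in the proof of Theorem 1, shows that $p(0)$ vanishes on $Z'\cup I_0$ and $p(1)$ vanishes on $Z'\cup I_1$.

In $G_2$, the $N$ nodes of $X\cup\bar X$ have out-neighbors only among themselves. Their components thus satisfy a closed constant linear system on $J_2$. For $z\in Z$, we have $\dot p_z=m_{zz}p_z+\psi_0$, where $\psi_0$ is a linear combination of these components. Lemma 5, with $\psi_k=p_{z^k}$, shows that $p$ vanishes on $Z'$ throughout $J_2$.

Hence $p$ restricts to a nonzero hidden trajectory of $G(\Sigma_P)$. Lemma 1 and Proposition 3(c) give statement 1.

The theorem now follows from Proposition 2. ∎

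**Corollary 2.** *For switched weights, and for frozen weights, the minimum number of control nodes that renders a given sequence of three graphs SSC is not computable.*

*Proof:* In the construction above, $o$ has no in-neighbor in any snapshot, so every successful control set contains it. The minimum therefore equals one exactly when $P$ has no zero in positive integers. ∎

## VII. Conclusion

We examined which sequences of directed graphs guarantee controllability of a continuous-time network. If the weights vary within the snapshots and are nonzero almost everywhere, zero forcing with one additional rule gives a complete answer. If they are constant on each snapshot and may be reset at the switches, deleting one edge makes the problem $\forall\mathbb R$-complete, and restoring that edge makes it undecidable. With more changing edges, undecidability persists for one control node and frozen weights.

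The reductions use directed edges, weights of both signs, and unrestricted diagonal entries. They do not settle the corresponding questions for undirected, positive, or Laplacian networks.
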